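\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand\diff{\mathrm{d}}
\newcommand\qhat{\hat{q}}
\newcommand\rhohat{\hat{\rho}}
\newcommand\muhat{\hat{\mu}}
\newcommand\Fhat{\hat{F}}
\newcommand\qbar{\bar{q}}
\newcommand\dbar{\bar{d}}
\newcommand\alphabar{\bar{\alpha}}
\newcommand\alphaul{\underline{\alpha}}
\newcommand\Lcal{\mathcal{L}}

\title{A Short Proof of the Error Estimate for Influence Prediction on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the theorem of Chow, Ye, Zha and Zhou that bounds the relative error of
predicted influence on a propagation network in terms of the errors in the transition
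rates of a discrete Fokker-Planck equation. We give a short proof which perturbs all rates
at once. Written for tail probabilities, the equation obeys an elementary comparison
principle, and each of the two parts of the estimate follows by differentiating an explicit
comparison function. The proof yields the stated constants from the pointwise hypothesis on
the rates, and thereby also closes two gaps in the original argument.
\end{abstract}

\section{Introduction}

When news, a product or an infection spreads on a network, a basic quantity of interest
is its influence, the mean number of nodes it has reached by a given time. An exact
computation involves exponentially many activation states. Chow, Ye, Zha and Zhou
\cite{CYZZ} proposed to track only the number of active nodes. The distribution of this
number solves a small linear system, whose coefficients have to be estimated. Their main
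theoretical result \cite[Theorem 2]{CYZZ} controls the effect of this estimation on the
predicted influence. The purpose of this paper is to give a simpler proof of that result.

\subsection{Problem description}\label{subsec:problem}

Let $G=(V,E)$ be a directed graph with $K$ nodes, no loops, and maximum out-degree
$\dbar\geq1$. The nodes of a source set $S$ of size $s$ are active at time $0$, and active
nodes do not recover. In the \emph{exponential model}, activation crosses each edge $(i,j)$
at rate $\alpha_{ij}>0$, and node $i$ activates itself at rate $\beta_i\geq0$. When
$S=\emptyset$ we take every $\beta_i>0$, as in the self-activation model of \cite{CYZZ}.
All nonzero rates lie in $[\alphaul,\alphabar]$, where $\alphaul>0$.

The probability $\rho_k(t)$ that exactly $k$ nodes are active solves the Fokker-Planck equation
\begin{equation}\label{eq:FPE}
\rho_k'=q_{k-1}\rho_{k-1}-q_k\rho_k,\qquad \rho_k(0)=\mathbf{1}_{\{k=s\}},\qquad 0\leq k\leq K,
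\end{equation}
with transition rates $q_k(t)\geq0$ and the convention $\rho_{-1}=q_{-1}=q_K=0$.
By a \emph{general model} we mean any system \eqref{eq:FPE} with bounded measurable rates,
and $\qbar$ denotes an upper bound for them. Differential relations are understood almost
everywhere. The influence is $\mu=\sum_k k\rho_k$. Replacing $q_k$ by estimates $\qhat_k$
gives $\rhohat_k$ and the predicted influence $\muhat$.

Let $\delta_k:=|\qhat_k-q_k|/q_k$; a bound on $\delta_k$ is understood to force
$\qhat_k=0$ where $q_k=0$. The hypothesis of \cite[Theorem 2]{CYZZ} is that, for some
$\epsilon\in(0,1)$,
\begin{equation}\label{eq:hyp}
\delta_k(t)\leq\min\left\{\frac{\log(1+\frac{\epsilon}{2})}{\alphabar kt\min(\dbar,K-k)},\
\frac{\epsilon}{2+\epsilon}\right\},\qquad 0\leq k<K,\quad t>0.
\end{equation}
For $k=0$ the first denominator vanishes, and we give that entry its weakest meaning,
$+\infty$. The conclusion is that, for all $t\geq0$,
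\begin{equation}\label{eq:main}
|\muhat(t)-\mu(t)|\leq[(1+\epsilon)^K-1]\min\left\{1,c_K(t)e^{-\alphaul t}\right\}\mu(t),
\qquad c_K(t):=\frac1K\sum_{j=0}^{K-1}\frac{K-j}{j!}(\qbar t)^j.
\end{equation}

\subsection{Related Work}

The only earlier argument for \eqref{eq:main} that we know is the one in \cite{CYZZ}
(we refer to the arXiv version). It replaces the rates one at a time, follows each
replacement through nested integral formulas to bound the ratios $\rhohat_j/\rho_j$, and
multiplies the $K$ resulting estimates. Two of its steps need repair.
First, it uses
\begin{equation}\label{eq:integrated}
\int_0^t|\qhat_k(u)-q_k(u)|\,\diff u\leq\log\left(1+\tfrac{\epsilon}{2}\right),
\end{equation}
which does not follow from \eqref{eq:hyp}, because $1/t$ is not integrable at infinity.
The ratios can in fact be unbounded (Section \ref{sec:examples}). Second, its final
computation uses $\mu\geq|S|$, and so produces the factor $1/|S|$ where $c_K$ has $1/K$.
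Our proof needs neither step. We retain from \cite{CYZZ} the elementary bound
\eqref{eq:poisson} and the formula for $q_k$ in Proposition \ref{prop:rates}, and we prove both.

The tools we use are classical. Lemma \ref{lemma:comparison} is a triangular linear case of the
comparison principle of M\"uller \cite{Muller} and Kamke \cite{Kamke}, which Simon and Kiss
\cite{SK} have applied to mean-field bounds for epidemics on networks. Comparing Markov
chains through their tails is standard in the theory of stochastic ordering; see Kirstein
\cite{Kirstein}. Tail sums also underlie the perturbation bounds for inhomogeneous
birth-death processes surveyed by Zeifman, Korolev and Satin \cite{ZKS}, which concern
absolute errors under uniformly small perturbations. Our contribution is the choice of
comparison functions, and the way the two resulting bounds are combined.

\section{Proposed Proof}

In this section, we first rewrite \eqref{eq:FPE} for tail probabilities. We then prove
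\eqref{eq:main} under conditions that do not mention the network, and check these conditions
in the setting of \cite{CYZZ}.

\subsection{The Fokker-Planck equation of tail probabilities}

Let $F_k:=\sum_{j>k}\rho_j$ for $-1\leq k<K$, and define $\Fhat_k$ likewise. Then
\[
F_{-1}=1,\qquad F_{k-1}-F_k=\rho_k,\qquad F_k'=q_k\rho_k,\qquad \mu=\sum_{k=0}^{K-1}F_k .
\]
For a sequence $z=(z_k)$ of locally Lipschitz functions of $t$, put
$\Lcal_kz:=z_k'+\qhat_k(z_k-z_{k-1})$. The identities above give
\begin{equation}\label{eq:tails}
\Lcal_k\Fhat=0,\qquad \Lcal_kF=(q_k-\qhat_k)\rho_k,\qquad 0\leq k<K.
\end{equation}

\begin{lemma}\label{lemma:comparison}
Let $m\geq0$ and $z_{m-1}\geq0$. If $z_k(0)\geq0$ and $\Lcal_kz\geq0$ for $m\leq k<K$,
then $z_k\geq0$ for $m\leq k<K$.
\end{lemma}

\begin{proof}
If $z_{k-1}\geq0$, then $z_k'+\qhat_kz_k\geq\qhat_kz_{k-1}\geq0$. Hence
$z_k(t)\exp(\int_0^t\qhat_k)$ is nondecreasing, and $z_k\geq0$. The claim follows by induction.
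\end{proof}

\subsection{Error estimate for influence prediction}

Throughout we write $h:=\epsilon/2$ and $\delta:=\epsilon/(2+\epsilon)$, so that
$h=\delta/(1-\delta)\geq\delta+\delta^2$.

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1)$ and $0\leq s\leq K$. Suppose that, for $s\leq k<K$ and $t>0$,
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item $\alphaul\leq q_k(t)\leq\qbar$;
\item $\delta_k(t)\leq\delta$, and also $\delta_k(t)\leq h/(\alphaul t)$ if $k\geq1$;
\item $|\rhohat_0(t)-\rho_0(t)|\leq he^{-\alphaul t}$ \textup{(}which is automatic if $s\geq1$\textup{)}.
\end{enumerate}
Then \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
The states $k<s$ are never occupied, so we may set $q_k=\qhat_k=\alphaul$ for them. Define
\[
p_j:=\frac{(\qbar t)^j}{j!}e^{-\alphaul t},\qquad P_k:=\sum_{j=0}^kp_j,\qquad
b:=\frac1K\sum_{k=0}^{K-1}P_k=c_K(t)e^{-\alphaul t},
\]
with $p_j=0$ for $j<0$. By (a), $(e^{\alphaul t}\rho_k)'\leq\qbar e^{\alphaul t}\rho_{k-1}$,
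so induction on $k$ gives
\begin{equation}\label{eq:poisson}
\rho_k\leq p_{k-s}\quad(0\leq k<K),\qquad\text{and hence}\qquad
K-\mu=\sum_{k=0}^{K-1}(1-F_k)\leq Kb.
\end{equation}

\textit{Relative error.} For $\lambda=1\pm\delta$, let $x_k:=\lambda^{k+1}F_k$. Then
$x_{-1}=\Fhat_{-1}$, and both $x_k(0)-\Fhat_k(0)$ and
\[
\Lcal_kx=\lambda^k\left[(\lambda q_k-\qhat_k)\rho_k+(\lambda-1)\qhat_kF_k\right]
\]
are nonnegative for $\lambda=1+\delta$ and nonpositive for $\lambda=1-\delta$.
Lemma \ref{lemma:comparison} with $m=0$ and $z=\pm(x-\Fhat)$ gives
$(1-\delta)^KF_k\leq\Fhat_k\leq(1+\delta)^KF_k$. Summing over $k$ and using
$(1+\delta)^K+(1-\delta)^K\geq2$, we obtain
\begin{equation}\label{eq:relative}
|\muhat-\mu|\leq A\mu,\qquad A:=(1+\delta)^K-1.
\end{equation}

\textit{Absolute error.} Let $y_k:=\sum_{j=0}^kC_jp_j$, where $C_j:=h+j(h+\epsilon^2)$.
Fix $1\leq k<K$, and put $v:=(q_k-\alphaul)p_k\geq0$ and $w:=\qbar P_{k-1}$. We claim that
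\begin{equation}\label{eq:claim}
|\qhat_k-q_k|\rho_k\leq\delta v+hw\leq\Lcal_ky.
\end{equation}
By (b) and $p_k/t=\qbar p_{k-1}/k\leq w/k$,
\begin{equation}\label{eq:key}
|\qhat_k-q_k|p_k=\delta_kv+\alphaul\delta_kp_k\leq\delta v+hw/k.
\end{equation}
If $s=0$, then $\rho_k\leq p_k$, and this gives the left inequality in \eqref{eq:claim}. If
$s\geq1$, that inequality holds because $\rho_k\leq P_{k-1}$ and $|\qhat_k-q_k|\leq h\qbar$.
For the right inequality, use $p_j'=\qbar p_{j-1}-\alphaul p_j$, then $\alphaul\leq\qbar$ and
\eqref{eq:key}:
\[
\Lcal_ky=\sum_{j=0}^{k-1}(\qbar C_{j+1}-\alphaul C_j)p_j+C_k(\qhat_k-\alphaul)p_k
\geq(h+\epsilon^2)w+C_k\left[(1-\delta)v-hw/k\right].
\]
This is at least $\delta v+hw$, since $(1-\delta)C_k\geq(1-\delta)h=\delta$ and
$hC_k/k\leq h(\epsilon+\epsilon^2)\leq\epsilon^2$.

By \eqref{eq:tails} and \eqref{eq:claim}, the sequences $z=y\pm(\Fhat-F)$ satisfy
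$\Lcal_kz\geq0$ for $k\geq1$. Also $z_k(0)=h$, and $z_0\geq0$ by (c). Lemma
\ref{lemma:comparison} with $m=1$ gives $|\Fhat_k-F_k|\leq y_k\leq C_{K-1}P_k$, and therefore
\begin{equation}\label{eq:absolute}
|\muhat-\mu|\leq C_{K-1}Kb.
\end{equation}

\textit{Combination.} Average \eqref{eq:relative} and \eqref{eq:absolute} with weights
$1-\mu/K$ and $\mu/K$. The first weight is at most $b$ by \eqref{eq:poisson}, so
$|\muhat-\mu|\leq(A+C_{K-1})b\mu$. Finally, the binomial theorem and $\binom K2\geq K-1$ give
\[
(1+\epsilon)^K-(1+\delta)^K\geq(\epsilon-\delta)+(K-1)(\epsilon+\epsilon^2-\delta-\delta^2)\geq C_{K-1},
\]
that is, $A+C_{K-1}\leq(1+\epsilon)^K-1$. Together with \eqref{eq:relative}, this proves
\eqref{eq:main}.
\end{proof}

The conclusion at time $T$ uses the hypotheses only on $(0,T]$. Hence the proof also applies if
\eqref{eq:hyp} is read as a bound on $\sup_{u\leq t}\delta_k(u)$ at one prescribed time $t$.
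We now recover \cite[Theorem 2]{CYZZ}, using two elementary facts proved in the Appendix.

\begin{corollary}\label{cor:main}
Let $\epsilon\in(0,1)$ and assume \eqref{eq:hyp}. Then \eqref{eq:main} holds
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item in the exponential model, for every source set, empty or not;
\item in every general model with $\alphaul\leq q_k\leq\qbar$ for $s\leq k<K$, provided that
either $S\neq\emptyset$ or \eqref{eq:integrated} holds for the single index $k=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition (b) follows from \eqref{eq:hyp}, because $\log(1+h)\leq h$ and
$\alphabar k\min(\dbar,K-k)\geq\alphaul$ for $1\leq k<K$. Condition (c) needs checking only for
$S=\emptyset$, when
\[
|\rhohat_0-\rho_0|\leq e^{-\int_0^tq_0}\left(e^{\int_0^t|\qhat_0-q_0|}-1\right).
\]
In case (ii) this is at most $he^{-\alphaul t}$ by \eqref{eq:integrated}. In case (i),
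$q_0=\sum_i\beta_i\geq2\alphaul$, so by Proposition \ref{prop:exp} it is at most
$e^{-q_0t}(e^{\delta q_0t}-1)\leq he^{-q_0t/2}\leq he^{-\alphaul t}$.

Condition (a) is assumed in case (ii). In case (i) it follows from Proposition \ref{prop:rates}
if every node can be activated. If only $n<K$ nodes can, then $q_n=\qhat_n=0$ and we apply
Theorem \ref{thm:main} with $n$ in place of $K$. This suffices, since $c_K(t)e^{-\alphaul t}$ is
the mean of $P_0\leq\dots\leq P_{K-1}$ and so is nondecreasing in $K$.
\end{proof}

The conditions in (ii) are among those used by the argument in \cite{CYZZ}. The proviso
concerns only the index at which \eqref{eq:hyp} divides by zero, and we show next that it
cannot be dropped.

\section{Examples}\label{sec:examples}

Take two nodes and one edge $(1,2)$ of rate $1$, with $\alphaul=\alphabar=\qbar=1$. Put
$\ell:=\log(1+h)$, $\eta(t):=\min\{\ell/t,\delta\}$ and $g(t):=\exp(\int_0^t\eta)$. For large
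$t$, the function $g(t)$ is a positive constant times $t^\ell$.

\textit{The ratios $\rhohat_k/\rho_k$ can be unbounded.} Let $S=\{1\}$, so that $q_1=1$, and let
$\qhat_1=1-\eta$. Then \eqref{eq:hyp} holds, but $\rhohat_1/\rho_1=g\to\infty$. Thus the
componentwise estimate of \cite[Lemma 1]{CYZZ} fails under the pointwise hypothesis, although
\eqref{eq:main} holds by Corollary \ref{cor:main}.

\textit{General models need a condition at $k=0$.} Let $S=\emptyset$, and let only node $1$
activate itself, at rate $1$. Then $q_0=q_1=1$. The estimates $\qhat_0=1-\eta$ and $\qhat_1=1$
satisfy \eqref{eq:hyp}, and
\[
2-\mu(t)=(2+t)e^{-t},\qquad
2-\muhat(t)\geq\rhohat_1(t)=e^{-t}\int_0^t(1-\eta(u))g(u)\,\diff u .
\]
So $\mu-\muhat$ is at least of order $t^{1+\ell}e^{-t}$, while the right side of \eqref{eq:main}
is $O(te^{-t})$.

\section{Concluding remarks}

We derived the error estimate of Chow, Ye, Zha and Zhou from one comparison principle for tail
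probabilities. The relative bound \eqref{eq:relative} uses only $\delta_k\leq\delta$. The $1/t$
decay of the rate errors enters only through \eqref{eq:key}, and the factor $1/K$ in $c_K$ comes
from averaging the relative and absolute bounds. With recovery, the tail probabilities still
satisfy a cooperative system, but it is no longer triangular and the state $K$ is no longer
absorbing. Finding useful comparison functions in that case is a natural next question.

\section*{Appendix}

\begin{proposition}\label{prop:rates}
In the exponential model, let $X(t)$ be the set of active nodes, and let $W$ be the set of nodes
reachable from $S\cup\{i:\beta_i>0\}$, with $n:=|W|$. Then \eqref{eq:FPE} holds with
\[
q_k(t)=\mathbb{E}\left[a(X(t))\,\middle|\,|X(t)|=k\right]\quad(s\leq k\leq n),\qquad
a(U):=\sum_{\substack{(i,j)\in E\\ i\in U,\ j\notin U}}\alpha_{ij}+\sum_{j\notin U}\beta_j .
\]
These rates are bounded, $q_k\geq\alphaul$ for $s\leq k<n$, and $q_n=0$.
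\end{proposition}

\begin{proof}
The Markov chain $X$ leaves $U$ at rate $a(U)$, and each jump adds one node. Summing its forward
equation over the sets of size $k$ gives \eqref{eq:FPE} with the stated rates. We always have
$S\subseteq X(t)\subseteq W$, and $a(W)=0$. If $S\subseteq U\subsetneq W$, then either a
self-activating node lies outside $U$ or an edge leaves $U$, so $a(U)\geq\alphaul$.
\end{proof}

\begin{proposition}\label{prop:exp}
For every real $x$, $e^{\delta x}-1\leq he^{x/2}$.
\end{proposition}

\begin{proof}
Let $\theta:=2\delta\in(0,1)$, so that $\delta x=\theta(x/2-1+\theta)+(1-\theta)\theta$.
Convexity of the exponential and $e^u\geq1+u$ give
\[
e^{\delta x}\leq\theta e^{-(1-\theta)}e^{x/2}+(1-\theta)e^{\theta}
\leq\frac{\theta}{2-\theta}e^{x/2}+1=he^{x/2}+1.\qedhere
\]
\end{proof}

\end{document}
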